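# CONDITIONS FOR NO-REGRET OFFERS TO REACH EQUILIBRIUM PRICES IN ELECTRICITY MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether generators who offer repeatedly into a pool will arrive at supply function equilibrium prices. Anderson and Xu [*SIAM J. Control Optim.*, 41 (2002), pp. 1212–1228] studied the optimal offer of one generator and suggested that repetition should lead toward equilibrium. We assume only that generators have no regret, meaning that in the long run none would have done better with a fixed offer. Offers are arbitrary monotonic curves, costs are smooth and convex, and all capacity must be offered at or below a price cap. Demand has a positive smooth density $f$ from zero up to total capacity. For identical generators of capacity $K$ facing inelastic demand, we prove that the time average of the expected absolute price error tends to zero if $-1/K\le f'/f\le 0$. For log-concave $f$, this condition is necessary and sufficient for such convergence under every cost function. If industry cost is strongly convex, every positive smooth density gives convergence once the industry is divided among enough identical generators. For asymmetric markets with uniform demand and an absolutely continuous ex post equilibrium, we bound the long-run error by the differences between equilibrium markups, and we show that exact convergence can fail.

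**Key words.** electricity markets, supply function equilibrium, no-regret learning, coarse correlated equilibrium, necessary conditions, sufficient conditions

**AMS subject classifications.** 91A26, 91B26, 90C46

## 1. Introduction.

In a pool market each generator submits a curve linking quantity and price before demand is known, and all the power dispatched is paid the clearing price. The standard prediction for such a market is the supply function equilibrium of Klemperer and Meyer [14], which Green and Newbery [12] applied to electricity. For identical generators and inelastic demand the equilibrium can be written down explicitly [6, 18], and Holmberg [13] showed that capacity limits and a price cap make it unique.

It is much less clear why generators should play it. Anderson and Philpott [5] and Anderson and Xu [7] take the view of a single generator, which estimates the behavior of the market from experience and optimizes its curve against that estimate. Anderson and Xu point out how much rationality and information an equilibrium requires. They also suggest that frequent repetition of the auction should move the market toward one. This paper establishes conditions under which that suggestion is correct.

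Earlier work on the question has concentrated on best response adjustment within parametric families of curves. Rudkevich [17] obtained convergence for linear offers. Baldick and Hogan [8] studied polynomial approximations without capacity limits, and their results suggest that exact equilibria are unstable. We will restrict neither the shape of the offers nor the method of adjustment. We require only that each generator earn, in the long run, as much as it would have earned from the best fixed curve. This *no-regret* property is the usual objective of online learning [10], and algorithms that achieve it in multi-unit auctions are given by Brânzei et al. [9]. In a general game it leads only to the set of coarse correlated equilibria, which may be large. Indeed, in simulations with a fixed demand, Abate et al. [1] found that no-regret generators can sustain prices above those of a Nash equilibrium.

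The closest positive results concern other games. Even-Dar, Mansour, and Nadav [11] treat socially concave games, Nadav and Piliouras [15] treat Cournot competition, and Ahunbay and Bichler [2] treat first-price and all-pay auctions. In [2] the shape of a distribution is decisive, as it will be here. An evenness condition on demand also appears in the uniqueness result of Anderson and Holmberg [3] for Bayesian Nash equilibria with indivisible units. We follow the established approach, going back to Nikaido and Isoda [16], of adding the players' gains from unilateral deviations. The new step is a formula for this sum in which no derivative of the actual offers appears, so that it can be bounded one price at a time. To our knowledge, convergence of general no-regret offers to supply function equilibrium prices has not previously been established.

In section 2 we describe the model and derive this formula. Throughout, all capacity must be offered at or below a price cap, and demand has a positive smooth density up to total capacity. In section 3 we give necessary conditions for convergence, and in section 4 sufficient conditions. The two meet in Theorem 6, for identical generators, inelastic demand, and a log-concave density. In that setting, no-regret offers give equilibrium prices under every cost function exactly when the density is nonincreasing and its rate of decay is at most the reciprocal of one generator's capacity. Section 4 also treats rising densities and asymmetric generators. In section 5 we give an example in which one equilibrium describes all no-regret play under one demand distribution and understates no-regret prices several hundredfold under another.

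## 2. Problem formulation and fundamentals.

There are $n\ge2$ generators and a price cap $\bar p$. Generator $i$ has capacity $K_i$ and a convex, twice continuously differentiable cost $C_i$ on $[0,K_i]$, with $C_i(0)=0$ and $0\le C_i'<\bar p$. We write $M=\sum_iK_i$.

Demand at price $p$ is $x-d(p)$, where $d$ is nondecreasing and continuously differentiable with $d(0)=0$. The shock $x\ge0$ has distribution function $F$. Put $\bar x=M+d(\bar p)$. We assume that $F$ has a positive, continuously differentiable density $f$ on $[0,\bar x]$, with minimum $f_0$ and maximum $f_1$. All conditions on $f$ refer to this interval. Any remaining probability lies above $\bar x$, where the price is $\bar p$ and every generator is fully dispatched.

An *offer* is a nondecreasing, right-continuous function $S_i:[0,\bar p]\to[0,K_i]$ with $S_i(\bar p)=K_i$. We set $S_i(0-)=0$. For a profile $S=(S_1,\dots,S_n)$, let $X=d+\sum_iS_i$. For $x\le\bar x$ the clearing price is $P(x)=\min\{p:X(p)\ge x\}$. Thus, for $p<\bar p$,

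$$P(x)>p\quad\Longleftrightarrow\quad x>X(p).\tag{1}$$

The dispatch quantities satisfy $S_i(P-)\le q_i(x)\le S_i(P)$ and $\sum_iq_i(x)=x-d(P)$. Ties may be broken by any measurable rule. The expected profit of generator $i$ is $v_i(S)=E[Pq_i-C_i(q_i)]$.

We first need the area formula on which [5] and [7] are based, and we include a short proof of the version used here.

LEMMA 1 (see [5, 7]). *Suppose that the offers $S_j$, $j\ne i$, are absolutely continuous and vanish at $0$. Let $r=d+\sum_{j\ne i}S_j$ and*

$$Z(q,p)=f(q+r(p))\big[(p-C_i'(q))r'(p)-q\big].$$

*Then, for any two offers $Y$ and $\tilde Y$,*

$$v_i(Y,S_{-i})-v_i(\tilde Y,S_{-i})=\int_0^{\bar p}\int_{\tilde Y(p)}^{Y(p)}Z(q,p)\,dq\,dp.$$

*Proof.* If the shock is $x\le\bar x$ and the price is $p$, generator $i$ earns $H_x(p)=p(x-r(p))-C_i(x-r(p))$ under either offer. The difference in profit is the integral of $H_x'$ between the two clearing prices. By (1) and Fubini's theorem, its expectation is

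$$-\int_0^{\bar p}\int_{\tilde Y(p)+r(p)}^{Y(p)+r(p)}H_x'(p)f(x)\,dx\,dp.$$

Substituting $x=q+r(p)$ gives the result. □

We will compare actual offers with an ex post equilibrium, that is, a solution of the Klemperer–Meyer equations with capacity limits. See Anderson and Hu [4] for a discussion of such equilibria in asymmetric markets. A star denotes an equilibrium quantity, and $\partial C_i$ is the subdifferential of $C_i$ as a function on $[0,K_i]$.

*Assumption* 1. There are absolutely continuous offers $S_i^*$ with $S_i^*(0)=0$, and measurable functions $\mu_i$ with $0\le\mu_i(p)\le p$, such that for almost every $p$

$$\mu_i\in\partial C_i(S_i^*),\qquad S_i^*=(p-\mu_i)(X^{*\prime}-S_i^{*\prime}).\tag{2}$$

These conditions do not involve $F$. When the rivals use $S^*$, the function in Lemma 1 becomes

$$Z^*(q,p)=f(q+r^*)\big[(\mu_i-C_i'(q))r^{*\prime}+S_i^*-q\big].$$

By convexity $(\mu_i-C_i'(q))(S_i^*-q)\ge0$, and so

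$$\int_{S_i^*(p)}^{Y(p)}Z^*(q,p)\,dq\le-\frac{f_0}{2}\big(Y(p)-S_i^*(p)\big)^2.\tag{3}$$

Hence $S^*$ is a Nash equilibrium.

We call $m_i=p-\mu_i$ the *markup*. Let $\Pi_i(p)=pS_i^*(p)-C_i(S_i^*(p))$ be the profit along the equilibrium curve. Since $S_i^{*\prime}=0$ almost everywhere on the set where $S_i^*$ is $0$ or $K_i$, (2) gives

$$a_i:=m_iX^{*\prime}=S_i^*+m_iS_i^{*\prime}=\Pi_i'\quad\text{almost everywhere.}\tag{4}$$

We call the equilibrium *symmetric* if all generators have the same cost $C$, capacity $K$, offer $s$, and function $\mu$, and $\mu$ is nondecreasing. The *basic market* is the market with identical generators and $d\equiv0$. It always has a symmetric equilibrium [6, 13, 18], in which the quantity $q$ is offered at the price

$$C'(q)+(\bar p-C'(K))\Big(\frac qK\Big)^{n-1}+\int_q^K\Big(\frac qz\Big)^{n-1}C''(z)\,dz.\tag{5}$$

Indeed, (5) increases from $C'(0)$ to $\bar p$, and its derivative is $(n-1)/q$ times its positive excess over $C'(q)$. Its inverse $s$, extended by zero below $C'(0)$, therefore satisfies (2) with $\mu(p)=\min\{p,C'(s(p))\}$. In the basic market $S^*$ will always mean this equilibrium.

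Now let the auction be repeated, with profiles $S^1,S^2,\dots$. The *regret* of generator $i$ is

$$\rho_i(T)=\sup_Y\frac1T\sum_{t=1}^T\big[v_i(Y,S^t_{-i})-v_i(S^t)\big],$$

and we put $\rho=\sum_i\rho_i$. The sequence has *no regret* if $\limsup_T\rho_i(T)\le0$ for each $i$. Using (1), we measure the price error by

$$e(T)=\frac1T\sum_{t=1}^TE|P^t-P^*|=\frac1T\sum_{t=1}^T\int_0^{\bar p}|F(X^t)-F(X^*)|\,dp.\tag{6}$$

The equilibrium is *regret stable* if $e(T)\to0$ for every sequence with no regret. Because (6) averages absolute errors, this rules out persistent cycles around the equilibrium price as well as a persistent bias.

Our main tool is the total gain from unilateral moves to the equilibrium offers,

$$N(S)=\sum_i\big[v_i(S_i^*,S_{-i})-v_i(S)\big].$$

Its average $\bar N(T)$ over $S^1,\dots,S^T$ satisfies $\bar N(T)\le\rho(T)$.

To evaluate $N$ we choose a *reference cost*, which is any nondecreasing function $\mu$ with $0\le\mu(p)\le p$. We set

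$$m=p-\mu,\qquad a=mX^{*\prime},\qquad b=\sum_iS_i^*-md'.$$

For a profile $S$, let $u_i=S_i-S_i^*$ and $U=\sum_iu_i=X-X^*$. Define

$$\Gamma(x)=\sum_i\big[C_i(q_i(x))-C_i(q_i^*(x))-\mu(P^*(x))(q_i(x)-q_i^*(x))\big],$$

$$\Phi(p)=\int_0^U(b+h)f(X^*+h)\,dh-\sum_ia_i\big[F(X-u_i)-F(X^*)\big].$$

LEMMA 2. *Under Assumption* 1, *every profile $S$ satisfies*

$$N(S)\ge\int_0^{\bar p}\Phi(p)\,dp+E\Gamma,\tag{7}$$

*with equality when $d\equiv0$.*

*Proof.* A generator that offers the continuous curve $S_i^*$ is dispatched on that curve, so it earns $\Pi_i$ evaluated at the clearing price. Against $S_{-i}$, this price exceeds $p$ exactly when $x>X(p)-u_i(p)$. By (4),

$$v_i(S_i^*,S_{-i})-v_i(S^*)=-\int_0^{\bar p}a_i\big[F(X-u_i)-F(X^*)\big]dp.\tag{8}$$

Next fix $x\le\bar x$ and write $\hat\mu=\mu(P^*(x))$. Total profit under $S$ is

$$(P-\hat\mu)(x-d(P))-\sum_i[C_i(q_i)-\hat\mu q_i].$$

The derivative of the first term with respect to the price is $A(p,x)=x-d(p)-(p-\hat\mu)d'(p)$. Integrating from $P^*(x)$ to $P(x)$ and using (1), we obtain

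$$\sum_i[v_i(S^*)-v_i(S)]=\int_0^{\bar p}\int_{X^*(p)}^{X(p)}A(p,x)f(x)\,dx\,dp+E\Gamma.\tag{9}$$

At $x=X^*(p)+h$ we have $A=b+h+(\hat\mu-\mu(p))d'(p)$. By (1) and the monotonicity of $\mu$, the last term is nonnegative for $h>0$ and nonpositive for $h\le0$. Its contribution to (9) is therefore nonnegative for either sign of $U$, and it vanishes if $d\equiv0$. Adding (9) to the sum of the equations (8) completes the proof. □

We will evaluate $E\Gamma$ by the substitution $x=X^*(p)$, which gives

$$E\Gamma=\int_0^{\bar p}\Gamma(X^*)f(X^*)X^{*\prime}\,dp.\tag{10}$$

Wherever $X^{*\prime}(p)>0$, we have $P^*(X^*(p))=p$ and $q_i^*(X^*(p))=S_i^*(p)$.

For a symmetric equilibrium we take the common $\mu$ as reference cost. Then (2) and (10) give $E\Gamma\ge0$. Also $a_i=a$, and (4) gives both $a=s+ms'$ and $a=m(ns'+d')$. Hence

$$b=(n-1)a,\qquad 0\le b\le ns.\tag{11}$$

## 3. Necessary conditions.

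We begin with the basic market. Although its equilibrium is the same for every demand distribution, regret stability depends on that distribution.

THEOREM 3. *If the equilibrium of the basic market is regret stable, then at every price with $0<s<K$,*

$$-\frac1s\le\frac{f'(ns)}{f(ns)}\le\frac{C''(s)}{m}.\tag{12}$$

*If* (12) *fails at some such price, there is a periodic sequence with no regret in which $P^t(x)\ge P^*(x)$ for all $t$ and $x$, and the long-run mean price is strictly higher than in equilibrium.*

The two inequalities come from different perturbations. If the density falls too quickly, the generators can sustain occasional joint withholding. If it rises too quickly, they can take turns at withholding.

*Proof.* Suppose that (12) fails at $p_0$. We first find a profile with $N<0$ and then build the sequence from it.

*Step* 1. Let $\varphi\ge0$ be a nonzero smooth function supported in a small interval about $p_0$ on which the same inequality fails. For $\xi\in\mathbb R^n$, put $S_i=s+\eta\xi_i\varphi$. Since $s'$ is continuous and positive near $p_0$, these are offers for small $\eta>0$. Let

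$$\sigma=\sum_i\xi_i,\qquad V=\sum_i(\xi_i-\sigma/n)^2.$$

By (11), the first order terms of $\Phi$ cancel. With $f$ and $f'$ evaluated at $ns$, we have, uniformly in $p$,

$$\Phi=\tfrac12(f+bf')U^2-\tfrac12af'\sum_i(U-u_i)^2+o(\eta^2).$$

Here $b=ns$, $a=ns/(n-1)$, and $\sum_i(\sigma-\xi_i)^2=(n-1)^2\sigma^2/n+V$.

The dispatch satisfies $q_i(x)-x/n=\eta(\xi_i-\sigma/n)\varphi(P(x))$, and $P\to P^*$ as $\eta\to0$. We expand $\Gamma$ to second order, use dominated convergence, and substitute $x=X^*(p)$, noting that $X^{*\prime}=a/m$. The equality case of Lemma 2 then yields

$$N(S)=\frac{\eta^2}2\int_0^{\bar p}\varphi^2\Big[\sigma^2(f+sf')+aV\Big(\frac{fC''(s)}m-f'\Big)\Big]dp+o(\eta^2).$$

If the left inequality of (12) fails, take $\xi=(-1,\dots,-1)$. If the right one fails, take $\xi=(1,-1,0,\dots,0)-\zeta(1,\dots,1)$ with $\zeta>0$ small. In both cases $\sigma<0$, and we may fix $\eta$ so that $N(S)<0$.

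*Step* 2. Let $\delta\in(0,1)$ be rational. Consider a periodic sequence that uses $S^*$ with frequency $1-\delta$ and each of the $n$ cyclic permutations of $S$ with frequency $\delta/n$. All these offers are continuous, so ties play no part. By symmetry, a generator that switches permanently to $s$ changes its average profit by $\delta N(S)/n$.

The further gain from replacing $s$ by an offer $Y$ is given by Lemma 1, with $Z$ replaced by its average $\bar Z$ over the cycle. Each of the functions averaged equals $Z^*$ off the support of $\varphi$ and is bounded on it. Thus $|\bar Z-Z^*|\le\delta B$, with $B$ independent of $\delta$. By (3), the further gain is at most

$$\int_0^{\bar p}\Big[\delta B|Y-s|-\frac{f_0}2(Y-s)^2\Big]dp\le\frac{\bar pB^2\delta^2}{2f_0}.$$

Every generator therefore has negative long-run regret when $\delta$ is small.

Finally, $\sigma<0$ gives $X\le X^*$, with strict inequality on an interval. The statements about prices follow from (1). □

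Asymmetry creates a second obstacle, which is present even when demand is uniform.

THEOREM 4. *Suppose that Assumption* 1 *holds and $f$ is constant. Suppose that $S_1^*$ and $S_2^*$ have continuous positive derivatives on an open interval $I$. If the equilibrium is regret stable, then the markups $m_1$ and $m_2$ are linearly dependent on $I$.*

*Proof.* On $I$ we may take $m_i=p-C_i'(S_i^*)$ for $i=1,2$. If these functions are independent, there is a smooth $g$ with compact support in $I$ such that $\int m_1g<0<\int m_2g$. Let $\chi$ be smooth, with compact support in $I$, and equal to $1$ on the support of $g$. Define

$$u_1=c\eta\,g(p)\sin(p/\eta),\qquad u_2=c\eta\,\chi(p)\cos(p/\eta),\qquad u_j=0\quad(j>2).$$

Fix $c>0$ so small that $S^*+u$ and $S^*-u$ are profiles of offers for all $\eta\in(0,1]$. Let the sequence alternate between them.

Since $f$ is constant, $Z$ is affine in the slopes of the rivals' offers. Its average over the two profiles is thus $Z^*$, and by (3) the best fixed offer of each generator $i$ is $S_i^*$. In particular, generators $j>2$ have no regret.

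By Lemma 1 and (2), in either profile generator 1 earns more than it would with $S_1^*$ by the amount

$$f\int m_1u_1u_2'\,dp+O(\eta^2)=-\tfrac12fc^2\eta\int m_1g\,dp+o(\eta).$$

For generator 2 the corresponding amount is

$$f\int m_2u_2u_1'\,dp+O(\eta^2)=\tfrac12fc^2\eta\int m_2g\,dp+o(\eta).$$

Both are positive for small $\eta$, so the sequence has no regret. However, $u_1+u_2$ is not identically zero, and so $e(T)$ is a positive constant by (6). □

## 4. Sufficient conditions.

The perturbations in section 3 were small and smooth. To prove regret stability we must deal with all profiles, including those far from equilibrium and those with any number of horizontal and vertical sections. Lemma 2 makes this possible because $\Phi(p)$ depends only on the quantities offered at the single price $p$.

THEOREM 5. *Suppose that Assumption* 1 *holds with a symmetric equilibrium, as it does in the basic market. Suppose that, for some $\theta\in[0,1]$,*

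$$-\frac\theta K\le\frac{f'}f\le0.\tag{13}$$

*Then every sequence of profiles satisfies*

$$\frac{1-\theta}{2f_1\bar p}\,e(T)^2+\frac{\theta^2}{9Mf_1^2\bar p^{\,2}}\,e(T)^3\le\bar N(T)\le\rho(T).\tag{14}$$

*In particular, the equilibrium is regret stable.*

*Proof.* Fix a profile and a price at which (11) holds. Since $F$ is concave on $[0,\bar x]$,

$$\sum_iF(X-u_i)\le nF\Big(X^*+\frac{n-1}nU\Big).$$

Using $b=(n-1)a$, we obtain

$$\Phi\ge\int_0^UG(h)f(X^*+h)\,dh,\qquad G(h)=b+h-b\,\frac{f(X^*+h-h/n)}{f(X^*+h)}.$$

Put $\tau=|h|/M$, so that $\tau\le1$, and recall that $M=nK$.

*Case* A. Let $0<h\le U$. By (11), $b+h\le ns+U\le M$. By (13), the ratio of densities in $G$ is at most $e^{\theta\tau}$. Now $e^{\theta\tau}-1\le\theta(e^\tau-1)$, and $(1-\tau)(e^\tau-1)\le\tau-\tau^2/2$. Hence

$$G(h)\ge M\big[\tau-(1-\tau)(e^{\theta\tau}-1)\big]\ge M\big[(1-\theta)\tau+\theta\tau^2/2\big].$$

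*Case* B. Let $U\le h<0$. The ratio of densities is now at least $e^{-\theta\tau}$, and $0\le b\le M$. Since $1-e^{-z}\le z-z^2/3$ on $[0,1]$,

$$-G(h)\ge M\big[\tau-(1-e^{-\theta\tau})\big]\ge M\big[(1-\theta)\tau+\theta^2\tau^2/3\big].$$

In both cases,

$$\operatorname{sign}(h)\,G(h)\ge(1-\theta)|h|+\frac{\theta^2h^2}{3M}.$$

We change variable to $\omega=|F(X^*+h)-F(X^*)|$, which satisfies $|h|\ge\omega/f_1$. With $W=|F(X)-F(X^*)|$, this gives

$$\Phi\ge\frac{(1-\theta)W^2}{2f_1}+\frac{\theta^2W^3}{9Mf_1^2}.\tag{15}$$

Since $E\Gamma\ge0$, Lemma 2 shows that $N(S)$ is at least the integral over $p$ of the right side. Averaging over $t$ and applying Jensen's inequality to (6) proves (14). □

Two further consequences follow from (15). First, a coarse correlated equilibrium is a distribution over profiles under which no generator gains from a fixed deviation, so it gives $N$ a nonpositive mean. Under the hypotheses of Theorem 5, every such equilibrium therefore has $X=X^*$ almost surely. This includes every mixed Nash equilibrium. Second, (15) applies to each period separately and $S^*$ does not depend on $F$. The density may thus change from period to period, provided that (13) and a common upper bound $f_1$ continue to hold.

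For log-concave densities the necessary and sufficient conditions coincide.

THEOREM 6. *Consider the basic market with a log-concave density $f$. The following are equivalent:*

(i) *the equilibrium is regret stable for every cost function allowed in section* 2;

(ii) *the equilibrium is regret stable for some constant marginal cost;*

(iii) $-1/K\le f'/f\le0$ *on* $[0,nK]$.

*If in addition $f$ is nonincreasing, then* (iii) *is necessary and sufficient for regret stability under each individual cost function.*

*Proof.* Theorem 5 shows that (iii) implies (i), and (i) clearly implies (ii).

Suppose that the equilibrium is regret stable for some cost function. Letting $s\to K$ in (12) gives $f'(nK)/f(nK)\ge-1/K$. Since $f'/f$ is nonincreasing, the same bound holds on all of $[0,nK]$. This proves the last statement. If the marginal cost is constant, (12) also gives $f'\le0$, so (ii) implies (iii). □

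We next allow the density to rise and the generators to differ. A rising density rewards generators for taking turns, but unequal dispatch is costly when costs are strongly convex. We will therefore need the term $E\Gamma$ that was discarded above.

Let

$$L=\max|f'|,\qquad\lambda=L/f_0,\qquad\kappa=2f_1+LM,\qquad\gamma_i=\min C_i''.$$

Given a reference cost $\mu$, call generator $i$ *saturated* at $p$ if $S_i^*(p)=K_i$ and $C_i'(K_i)\le\mu(p)\le\mu_i(p)$. Let $J(p)$ be the set of the other generators, and define

$$\Delta(p)=\max_{i\in J(p)}|a_i-a|=X^{*\prime}\max_{i\in J(p)}|m_i-m|,$$

with $\Delta=0$ if $J$ is empty. This is the spread of the equilibrium markups, converted into a quantity by the slope of the aggregate curve.

THEOREM 7. *Suppose that Assumption* 1 *holds and that, for some reference cost and almost every $p$,*

$$2\lambda m_i\le\gamma_i\quad(i=1,\dots,n),\qquad 6\lambda\max\{a,a_1,\dots,a_n\}\le1.\tag{16}$$

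*Then every sequence of profiles satisfies*

$$\frac1T\sum_{t=1}^T\int_0^{\bar p}(X^t-X^*)^2dp\le\frac8{f_0}\rho(T)+\Big(\frac{4\kappa}{f_0}\Big)^2\int_0^{\bar p}\Delta^2dp.\tag{17}$$

*In particular, the equilibrium is regret stable if $\Delta=0$ almost everywhere.*

When $f$ is constant, (16) holds automatically, so the bound applies whatever the costs and capacities. Theorem 4 explains why a term measuring asymmetry is needed.

*Proof.* The idea is to set $\Phi(p)$ against the cost of the actual dispatch at the demand level $X^*(p)$. Fix a profile and put

$$\Psi=\Phi+\Gamma(X^*)f(X^*)X^{*\prime}.$$

By (7) and (10), $N(S)\ge\int\Psi\,dp$. The estimates below hold for almost every $p$.

*Step* 1. Write $u_i=z_i+w_i$, where

$$z_i=q_i(X^*(p))-S_i^*(p),\qquad w_i=S_i(p)-q_i(X^*(p)).$$

Let $p'=P(X^*(p))$, so that $\sum_iw_i=U+d(p')-d(p)$. If $U\ge0$, then $p'\le p$ and every $w_i\ge0$. If $U<0$, then $p'>p$ and every $w_i\le0$. In either case,

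$$\sum_i|w_i|\le|U|.\tag{18}$$

*Step* 2. For $i\in J$, convexity and (2) give

$$C_i(S_i^*+z_i)-C_i(S_i^*)-\mu z_i\ge(\mu_i-\mu)z_i+\gamma_iz_i^2/2.$$

For a saturated generator, $z_i\le0$ and $C_i'(K_i)\le\mu$, so the left side is at least $\gamma_iz_i^2/2$. Now $(\mu_i-\mu)X^{*\prime}=a-a_i$, and (16) gives $f(X^*)X^{*\prime}\gamma_i/2\ge La_i$. Hence

$$\Gamma(X^*)f(X^*)X^{*\prime}\ge-f(X^*)\sum_{i\in J}(a_i-a)z_i+L\sum_ia_iz_i^2.\tag{19}$$

If $X^{*\prime}=0$, both sides vanish.

*Step* 3. Let $D=F(X)-F(X^*)$. Taylor's theorem gives $F(X-u_i)\le F(X)-f(X)u_i+Lu_i^2/2$, and so

$$\begin{aligned}\Phi\ge{}&\frac{f_0}2U^2+\Big(b+a-\sum_ia_i\Big)D+a\big(f(X)U-D\big)\\&+f(X)\sum_i(a_i-a)u_i-\frac L2\sum_ia_iu_i^2.\end{aligned}\tag{20}$$

By (4), $b+a-\sum_ia_i=\sum_i(m-m_i)S_i^{*\prime}$. Saturated generators have $S_i^{*\prime}=0$, and $\sum_iS_i^{*\prime}\le X^{*\prime}$, so this coefficient is at most $\Delta$ in absolute value. The second term of (20) is thus at least $-f_1\Delta|U|$. The third is at least $-aLU^2/2$.

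In the fourth term, saturated generators contribute nonnegatively, because $a_i\le a$ and $u_i\le0$. The rest of this term, together with the first term on the right of (19), equals

$$\sum_{i\in J}(a_i-a)\big[f(X)w_i+(f(X)-f(X^*))z_i\big].$$

By (18) and $\sum_i|z_i|\le M$, this is at least $-(f_1+LM)\Delta|U|$.

Finally, $u_i^2\le2z_i^2+2w_i^2$. By (18), the last terms of (19) and (20) therefore sum to at least $-LU^2\max_ia_i$.

Collecting these bounds and using (16), we find

$$\Psi\ge\frac{f_0}4U^2-\kappa\Delta|U|\ge\frac{f_0}8U^2-\frac{2\kappa^2}{f_0}\Delta^2.$$

Integrating over $p$ and averaging over $t$ gives (17). By (6), $e(T)^2$ is at most $f_1^2\bar p$ times the left side of (17), which proves the last statement. □

COROLLARY 8. *The equilibrium is regret stable in each of the following cases.*

(i) *The market is basic. An industry with capacity $M$ and cost $\mathcal C$, where $\mathcal C''\ge\gamma>0$, is divided equally, so that $K=M/n$ and $C(q)=\mathcal C(nq)/n$. The number of generators satisfies*

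$$n\ge\max\{1+6\lambda M,\ 2\lambda\bar p/\gamma\}.$$

(ii) *The density is constant, $K_i\le K_n$, and each $C_i$ is the restriction of $C_n$ to $[0,K_i]$. Assumption* 1 *holds with $S_i^*=\min\{K_i,S_n^*\}$ and with $\mu_n$ nondecreasing.*

*Proof.* In case (i) we have $\Delta=0$, $m\le\bar p$, $C''\ge n\gamma$, and $a\le M/(n-1)$. Thus (16) holds.

In case (ii), $\lambda=0$, and we take $\mu=\mu_n$. On the set where $S_i^*=S_n^*$ we have $\Pi_i=\Pi_n$, and hence $a_i=a$ almost everywhere. Elsewhere $S_i^*=K_i<S_n^*$. There $C_i'(K_i)\le\mu$ by convexity, and (4) gives $a_i=K_i<a$, so that $\mu\le\mu_i$. Generator $i$ is then saturated, and so $\Delta=0$. □

Part (i) places no restriction on the shape of the positive smooth density, which may have several peaks. It gives exact convergence for a finite number of generators.

We now show that equilibrium prices can be reached by a simple rule that uses step offers and requires no knowledge of $F$ or of rivals' costs. Consider the offers whose values are multiples of $K/k$ and whose jumps occur at multiples of $\bar p/k$. There are at most $4^k$ of them. After each auction, a generator uses the published offers and demand to find what each would have earned.

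Under *exponential weights*, the generator draws its next offer with probability proportional to an exponential of cumulative earnings. Suppose there are $\mathcal N$ alternatives and the payoffs lie in an interval of length $R$. With the standard tuning for a horizon $T$, the expected average shortfall against any one alternative is at most $R\sqrt{(\log\mathcal N)/(2T)}$ [10, Theorem 2.2].

COROLLARY 9. *Consider the basic market with independent demand shocks, and suppose that* (13) *holds with $\theta<1$. If the generators independently use exponential weights with $k=\lceil T^{1/3}\rceil$, then the expectation of $e(T)$ is $O(T^{-1/6})$.*

*Proof.* Define a step offer $Y$ by rounding the price down to the grid, applying $s$, and rounding the quantity down. Fix $x$ and the rivals' offers. Let $(q,p)$ and $(q',p')$ be the generator's outcomes under $s$ and $Y$.

There is a price $p''$ with $|p''-p'|\le\bar p/k$ and $|s(p'')-q'|\le K/k$. The profit under $Y$ is therefore at least $\Pi(p'')-2K\bar p/k$.

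If $p'\ge p$, then $\Pi(p'')\ge\Pi(p)-2K\bar p/k$, since $0\le\Pi'\le2K$. If $p'<p$, the rivals are dispatched no more than before, so $q'\ge q$ and $s(p'')\ge s(p)-K/k$. In this case $\Pi(p'')\ge\Pi(p)-nK\bar p/k$, since $0\le\Pi'=nms'\le n\bar ps'$.

Thus $Y$ loses at most $(n+2)K\bar p/k$ relative to $s$. Profits lie in $[-K\bar p,K\bar p]$, so the expectation of $\bar N(T)$ is at most

$$nK\bar p\Big(2\sqrt{k/T}+\frac{n+2}k\Big)=O(T^{-1/3}).$$

The result follows from (14) and Jensen's inequality. □

Outside the setting of Theorem 6, a gap remains between our necessary and sufficient conditions. For a falling density that is not log-concave, (12) allows the decay rate $1/s$, whereas (13) allows only $1/K$. For a rising density, the first condition in (16) is a stronger, uniform version of the upper bound in (12). We have not determined the exact boundary in these cases.

## 5. An example.

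Take the basic market with $n\ge3$, zero costs, $K=3$, and $\bar p=1$. By (5), the equilibrium price is

$$P^*(x)=\Big(\frac{x}{3n}\Big)^{n-1}$$

for every demand distribution.

Suppose first that demand is exponentially distributed. By Theorem 6, the equilibrium is regret stable if and only if mean demand is at least $3$, the capacity of one generator. It is also regret stable if demand is uniform on $[0,3n]$, and in that case (14) reads $e(T)^2\le2\rho(T)/(3n)$.

Now suppose that demand is concentrated. Fix $\zeta\in(0,1/3]$, put $\eta=\zeta/(10n)$, and let $x$ lie in $(3,3+\eta]$ with probability at least $1-\eta$. In each period one generator offers two units at price zero and another offers one unit at price zero. All remaining capacity is offered at a price $\ell\in\{1-\zeta,1\}$. The sequence cycles through all $2n(n-1)$ such profiles.

For $x\in(3,3+\eta]$ the price is $\ell$, and a generator scheduled to offer $k\in\{0,1,2\}$ units at zero earns at least $k\ell$. Suppose that it uses a fixed offer $Y$ instead. The price cannot exceed $\ell$, since its rivals can meet demand at that price. At any positive price it sells at most $k+\eta$. It therefore never gains more than $\eta$.

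Moreover, it must lose in some periods. If $Y(1-\zeta)\le3/2$, it earns at most $3\ell/2$ when $k=2$ and $\ell=1-\zeta$, a loss of at least $\zeta$. If $Y(1-\zeta)>3/2$, it drives the price down to $1-\zeta$ or less when $k=1$ and $\ell=1$, and its gain is then at most $\eta-\zeta$. Each of these two kinds of period has frequency $1/(2n)$. The average gain for such $x$ is thus at most $\eta-\zeta/(2n)=-4\eta$.

For other values of $x$ the gain is at most $3$. The long-run regret is consequently at most

$$-4\eta(1-\eta)+3\eta<0.$$

With five generators and $\zeta=0.01$, this sequence has no regret and yields a price of at least $0.99$ whenever $x\in(3,3+\eta]$. The equilibrium price at those demands is below $0.002$. As with the sequences of section 3, we do not claim that any particular learning algorithm will find this behavior. The example shows that, when demand is nearly certain, the absence of regret is compatible with prices close to the cap. In the same market with uniform demand, it forces prices to equilibrium.
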